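\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\Cov}{Cov}

\title{Implicit Normalization Replaces the Oracle:\\ Optimal Online Learning Without Knowing the Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal online learning rules in high dimensions depend on the law of the data and on the current overlap with the unknown signal. We show that neither needs to be known. We give a one-pass algorithm with no learning rate or other tuning parameter, which stores $O(p\log p)$ numbers in dimension $p$. It holds the noise in its iterate at unit size and leaves the norm free. In every regular Gaussian multi-index model, supervised or not, the norm then reveals the estimation error, and the overlap follows an explicit matrix ODE. We prove that no algorithm with $o(p^2)$ bits of memory exceeds this curve at any fixed ratio of samples to dimension, even if it knows the model and has unlimited computation. One algorithm is therefore exactly optimal for all these models at once. For online PCA, it attains the oracle benchmark of Demir and Do\u{g}an. From any nondegenerate warm start, it also attains the Cram\'er--Rao constant of the known model whenever $n/p\to\infty$, up to nearly exponential sample sizes $n$.
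\end{abstract}

\noindent\textbf{Keywords:} Online learning, implicit normalization, principal component analysis, multi-index models, adaptive estimation, memory constraints.

\section{Introduction}

High-dimensional analysis reduces an online algorithm to a few differential equations, which can then be optimized over the update rule. This program has produced optimal rules or schedules for perceptrons \citep{KC}, unsupervised learning \citep{VR}, two-layer networks \citep{SR} and PCA \citep{SSB}. These rules share a well-known defect. They require the law of the data and, usually, the overlap between the estimate and the very signal being estimated.

\citet{DD} meet the same obstacle. They ask whether the norm of the iterate, which normalization discards, can hold information that an algorithm can use. In their Implicitly Normalized Online PCA (INO-PCA), the norm approaches the leading eigenvalue. Their analysis also yields the best effective step size,
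\begin{equation}\label{eq:oracle}
\nu_t=\frac{\omega(1-Q_t^2)}{1+\omega Q_t^2},
\end{equation}
where $\omega$ is the signal-to-noise ratio (SNR) and $Q_t$ is the cosine similarity. Since neither is observed, they offer \eqref{eq:oracle} only as an oracle benchmark. Their question and their benchmark together suggest a stronger question:

\medskip
\textit{Can the norm supply everything the oracle supplies, so that one algorithm, told nothing about the model, learns as fast as the best online algorithm designed for that model?}
\medskip

Existing answers are partial. A noise parameter can be tuned online within a given perceptron model \citep{BRS}, and streaming PCA can be run without the eigengap \citep{PRS}. Multi-index models with an unknown link can be learned with sharp sample exponents \citep{DLB}. Exact adaptation in the sense of \citet{Bickel}, and efficient estimation of an index space \citep{MZ}, belong to the classical regime of fixed dimension. We know of no earlier method that attains the exact optimal learning curve, with $n$ proportional to $p$, when the model is unknown.

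We obtain such a method by changing what is normalized. Oja's rule fixes the length of the iterate. We fix the length of its component \emph{orthogonal to the unknown signal}, which Gaussian integration by parts makes possible without any knowledge of the model. If $\theta$ is the angle between an iterate $x$ and the signal subspace, then
\[
\sin^2\theta=\frac{1+o(1)}{\lambda^2}\qquad\text{with}\qquad\lambda=\frac{|x|}{\sqrt p}.
\]
Among all updates that respect this normalization, the best is simply the one with the largest norm. The main contributions are as follows:
\begin{itemize}
\item We introduce a parameter-free algorithm based on this principle, and prove that its norms reveal its error in every regular multi-index model.
\item We derive its exact learning curve, a matrix ODE that reduces to the oracle curve of \eqref{eq:oracle} for PCA.
\item We prove that this curve bounds every one-pass algorithm with subquadratic memory. Knowing the model therefore gives no asymptotic advantage. The memory lower bounds of \citet{SSV}, \citet{OAI} and \citet{PGVSV} concern orders of magnitude; our comparison needs the exact curve.
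\item We follow the algorithm far beyond $O(p)$ samples, obtaining the Cram\'er--Rao constant and an explicit bound on the search phase after a cold start.
\end{itemize}

Section~\ref{sec:setting} presents the model and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:informal} explains the mechanism. Complete proofs are in the appendices.

\paragraph{Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. The standard Gaussian law on $\R^d$ is $\gamma_d$, and $g$ always denotes an independent standard Gaussian vector. Time $t$ means that $\lfloor pt\rfloor$ samples have been read. The symbol $\Ot$ hides powers of $\log p$, and $\kappa$ denotes a positive constant that may change between lines. ``With high probability'' refers to $p\to\infty$ with the model fixed.

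\section{Setting and the proposed algorithm}\label{sec:setting}

\subsection{Problem formulation}

The signal is a matrix $V\in\R^{p\times d}$ with orthonormal columns, where $d$ is fixed. Put $P^\perp=I-VV^\top$. The learner reads pairs $(y_k,z_k)$ with
\begin{equation}\label{eq:model}
y_k=Vw_k+P^\perp a_k .
\end{equation}
Here the $a_k\sim\gamma_p$ are independent, and the $(w_k,z_k)$ are independent copies of a pair $(w,z)$, independent of the $a_k$. The latent vector $w$ lies in $\R^d$. The label $z$ lies in a fixed Euclidean space, has law $P_z$, and is constant in unsupervised problems.

Let $\ell(w,z)$ be the density of $(w,z)$ with respect to $\gamma_d\otimes P_z$, and let $\psi=\nabla_w\log\ell$. Throughout, the model is \emph{regular}: $\ell$ is positive and locally Lipschitz in $w$, all moments of $w$ are finite, $\E|\psi|^4<\infty$, and
\[
\cI_\infty:=\E\,\psi\psi^\top\succ0 .
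\]
The last condition says that no index is redundant. The class contains spiked covariance models, finite Gaussian mixtures with identity covariance, and ReLU networks of fixed size with Gaussian inputs and Gaussian label noise. Our algorithm knows neither $d$ nor the law of $(w,z)$.

An estimate is a subspace with orthogonal projector $\Pi$. We measure its quality by
\[
R=V^\top\Pi V,\qquad \widehat S=R(I-R)^{-1}.
\]
For $d=1$, the overlap $R$ is the squared cosine $Q^2$, and $\widehat S$ is the SNR of the estimate.

There are two kinds of start. A \emph{cold start} provides no initial estimate, and we put $S_0=0$. A \emph{warm start} provides a matrix $X_0$ with a fixed number of columns, whose range has $\widehat S\to S_0\succ0$ in probability. The algorithm is not told $S_0$. The pair $(V,X_0)$ is otherwise arbitrary, and is independent of all $(a_k,w_k,z_k)$.

\subsection{Proposed algorithm}

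Let $J=\lceil\log p\rceil$ and $\delta=1/J$. The stream is cut into blocks. A block that begins after $k$ samples has length $n=\lceil\max(\delta p,\delta^2k)\rceil$ and duration $\tau=n/p$.

For each $r\ge0$, fix a list of all sines and cosines of rational linear forms in $(h,z)$, where $h\in\R^r$. Allowing repetitions, arrange that the $j$th frequency has norm at most $j$. Let $\phi(h,z)\in\R^J$ consist of the first $J$ functions, and let $\nabla\phi\in\R^{r\times J}$ be its gradient in $h$.

The state is a matrix $X\in\R^{p\times r}$, and the estimate is its range. Each block performs two steps.
\begin{enumerate}
\item \textbf{Accumulate.} Let $U$ be an orthonormal basis of the range of $X$. With $\phi_k=\phi(U^\top y_k,z_k)$ and a fresh standard Gaussian matrix $G_0\in\R^{p\times J}$, compute
\begin{equation}\label{eq:G}
G=\sqrt\delta\,G_0+\frac1{\sqrt n}\sum_k\big(y_k\phi_k^\top-U\nabla\phi_k\big),
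\qquad
\Gamma=\delta I+\frac1n\sum_k\phi_k\phi_k^\top .
\end{equation}
\item \textbf{Keep the long directions.} Put $\widetilde X=[\,X,\ G\Gamma^{-1/2}\,]$. Let $O$ contain the orthonormal eigenvectors of $\widetilde X^\top\widetilde X/p$ whose eigenvalues exceed $1+p^{-1/4}$ (at most the $J$ largest). Set $X\leftarrow\widetilde XO$.
\end{enumerate}

\paragraph{Warm start}
The first block is used for calibration. Perform Step 1 with an orthonormal basis $U$ of the range of $X_0$. Apply Step 2 to $G\Gamma^{-1/2}$ alone, and call the result $Z$. With $Z_0=U^\top Z/\sqrt p$, set
\begin{equation}\label{eq:calib}
\widehat B=I-Z_0\,(Z^\top Z/p-I)^{-1}Z_0^\top,\qquad X=\sqrt p\,U\widehat B^{-1/2}.
\end{equation}
If $\widehat B$ is not positive definite, use a cold start.

\paragraph{Cold start}
Initially $X$ has no columns. Until it first acquires one, we also run $J$ \emph{probes}. Let $\varphi_1,\varphi_2,\dots$ list the trigonometric polynomials in $z$ with rational coefficients and frequencies, each infinitely often, with $\sup|\varphi_i|\le i$. Probe $i$ is a vector $x$, drawn independently from $\gamma_p$ at the start. In each block it computes \eqref{eq:G} with $U=x/|x|$ and the single feature $h\varphi_i(z)$, and then sets
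\begin{equation}\label{eq:probe}
x\leftarrow\frac{x+\sqrt\tau\,G}{\sqrt{1+\tau\Gamma}} .
\end{equation}
If $X$ is still empty and some probe has $|x|^2/p>1+\delta$, that probe becomes $X$.

The algorithm stores $O(p\log p)$ numbers and uses $O(p\log p)$ amortized operations per sample.

\begin{rem}[Origins of the ingredients]
The vectors $y\phi-\nabla_y\phi$ come from non-Gaussian component analysis. There, \citet{BKSSM} already scale them by their noise level, discard the short ones and apply PCA to the rest. Refining features along a current estimate is the structural adaptation of \citet{HJPS}. Signal strength is read from norms in message passing \citep{MV}, and overlaps are estimated from data in single-index regression \citep{Bellec}. Along the optimal perceptron trajectory, the norm can track the overlap when the model is known \citep{KC}. What is new here is a recursion that maintains the normalization in every model, and its exact optimality.
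\end{rem}

\subsection{Transition to theoretical analysis}

Projecting a fresh sample onto an estimate with SNR $S$ is equivalent to observing $S^{1/2}w+g$. The part of the Fisher information that this observation and the label make available is
\begin{equation}\label{eq:I}
\cI(S)=\E\,\bar\psi\bar\psi^\top,\qquad \bar\psi=\E\big[\psi\,\big|\,S^{1/2}w+g,\ z\big].
\end{equation}
The map $\cI$ is monotone and Lipschitz (Lemma~\ref{lem:channel}). Hence
\begin{equation}\label{eq:ode}
\frac{d}{dt}S_t=\cI(S_t)
\end{equation}
has a unique solution from each $S_0\succeq0$. This solution describes both our algorithm and the limit for its competitors.

\section{Main theoretical results: optimal dynamics without an oracle}\label{sec:main}

Let $R_t$ and $\widehat S_t$ refer to the estimate of our algorithm at time $t$, and put $T_p=\exp(p^{1/5})$.

\begin{thm}\label{thm:dyn}
For every regular model and either kind of start, the following hold.
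\begin{enumerate}
\item[(a)] With high probability, at every block end up to time $T_p$, every column $x$ of $X$ satisfies
$|\lambda^2\sin^2\theta-1|\le p^{-1/4}$. Here $\lambda=|x|/\sqrt p$, and $\theta$ is the angle between $x$ and the range of $V$.
\item[(b)] For every fixed $T$, $\sup_{t\le T}\|\widehat S_t-S_t\|\to0$ in probability.
\item[(c)] If $S_t\succ0$ for some $t$, then $\sup_{t\le T_p}\|\widehat S_t-S_t\|/(1+t)\to0$ in probability.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:dyn}.

We next define the competitors. A \emph{$b$-bit algorithm} has a state in $\{0,1\}^b$. Its next state is an arbitrary measurable function of the current state, the current sample, the time, $X_0$ and a random seed. It outputs a subspace of dimension $O(1)$, computed from its state, the time, $X_0$ and the seed. It may know the model and $S_0$, and it is not charged for storing $X_0$.

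A lower bound needs a random signal. Let $\Xi$ and $N_0$ be independent standard Gaussian $p\times d$ matrices, and take
\begin{equation}\label{eq:prior}
V=\Xi(\Xi^\top\Xi)^{-1/2},\qquad X_0=\Xi S_0^{1/2}+N_0 .
\end{equation}
Thus $V$ is uniformly distributed, and the SNR of $X_0$ tends to $S_0$.

\begin{thm}\label{thm:lower}
Fix a regular model, $S_0\succeq0$ and $t\ge0$. Under \eqref{eq:prior}, let $R_t'$ be the overlap of any $b$-bit algorithm with $b=o(p^2)$. For every $\epsilon>0$, with high probability,
\[
R_t'\preceq S_t(I+S_t)^{-1}+\epsilon I .
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. Together, the two theorems answer our question.

\begin{cor}[The oracle gives no advantage]\label{cor:free}
Under \eqref{eq:prior}, run our algorithm cold if $S_0=0$ and warm if $S_0\succ0$. For every regular model, every competitor with $o(p^2)$ bits, and all fixed $t,\epsilon>0$, we have $R_t'\preceq R_t+\epsilon I$ with high probability.
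\end{cor}

\begin{cor}[Efficiency]\label{cor:CR}
Suppose that $S_t\succ0$ for some $t$, as holds for every warm start. If $n/p\to\infty$ and $n\le pT_p$, then
\[
\frac np\,(I-R_{n/p})\to\cI_\infty^{-1}\quad\text{in probability.}
\]
\end{cor}

The limit is the Cram\'er--Rao constant for estimating the range of $V$ when the model is known and all samples are kept.

In symmetric problems such as PCA we have $\cI(0)=0$. Theorem~\ref{thm:lower} then rules out any progress from a cold start within $O(p)$ samples. The probes handle the longer search phase.

\begin{thm}\label{thm:search}
Let $d=1$, $\E[w\mid z]=0$ and $\mu:=\E\big[\E[w^2-1\mid z]^2\big]>0$. From a cold start, for every $\epsilon\in(0,1)$, with high probability,
\[
\widehat S_t\ge(1-\epsilon)\,\cI_\infty\Big(t-(1+\epsilon)\frac{\log p}{\mu}\Big)\qquad\text{for all }t\le T_p .
\]
\end{thm}

The proof is in Appendix~\ref{app:search}. The number $\mu$ is the slope of $\cI$ at zero. So $\mu^{-1}\log p$ is, to leading order, the escape time of \eqref{eq:ode} from the overlap $1/p$ of a random vector.

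\begin{rem}[Scope]
The noise in \eqref{eq:model} is Gaussian with known covariance. Theorem~\ref{thm:lower} concerns fixed $t$, and we claim no lower bound on the time scale of Theorem~\ref{thm:search}. For $d>1$, we do not analyze the search for directions that \eqref{eq:ode} never reaches.
\end{rem}

\section{Examples}\label{sec:examples}

\paragraph{Example 1 (online PCA)}
The spiked covariance model has $w\sim\mathcal N(0,1+\omega)$ and $\psi=\omega w/(1+\omega)$. Therefore
\[
\cI(S)=\frac{\omega^2S}{1+(1+\omega)S},\qquad
\log\frac{S_t}{S_0}+(1+\omega)(S_t-S_0)=\omega^2t .
\]
In terms of $Q_t^2=S_t/(1+S_t)$, the ODE reads
\[
\frac{d}{dt}Q_t^2=\frac{\omega^2Q_t^2(1-Q_t^2)^2}{1+\omega Q_t^2}.
\]
This is the cosine equation of \citet{DD} with the step \eqref{eq:oracle} inserted. Their benchmark is thus attained without $\omega$ or $Q_t$, and subquadratic memory cannot beat it. The error $1-Q_t^2$ decays as $(1+\omega)/(\omega^2t)$, whereas INO-PCA with a constant step has an error floor.

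From a cold start, $\mu=\omega^2$, so $(1+\epsilon)\,\omega^{-2}p\log p$ samples give $Q^2\to1$. For the transition of Oja's rule with a prescribed step on this scale, see \citet{Dey}.

\paragraph{Example 2 (regression with an unknown link)}
Let $w\sim\gamma_d$ and $z=f(w)+\sigma g$, where $f$ is locally Lipschitz and $\nabla f$ grows polynomially. Then
\[
\cI_\infty=\sigma^{-2}\,\E\,\nabla f\nabla f^\top,\qquad \cI(0)=\E\big[\E[w\mid z]\,\E[w\mid z]^\top\big].
\]
For instance, $f=w_1+w_1w_2$ has $\E[zw]=(1,0)$ and $\E[z^2w]=(0,2)$, so $\cI(0)\succ0$. Both corollaries then apply from a cold start. The algorithm is the same as in Example 1, and it knows none of $d$, $f$ and $\sigma$.

\section{Informal derivation of the main theoretical results}\label{sec:informal}

Integration by parts in \eqref{eq:model} gives the exact identity
\begin{equation}\label{eq:stein}
\E\big[y\phi^\top-U\nabla\phi\big]=VK,\qquad K=\E\,\psi\phi^\top .
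\end{equation}
So $G$ has no drift orthogonal to the signal. Its noise has covariance $\Gamma$, which is observed, and is nearly orthogonal to the noise already in $X$. The Gram matrix of $\widetilde X$ is therefore the identity plus the Gram matrix of its signal part. Step 2 keeps all of this signal, and the SNRs add:
\[
\widehat S\ \longrightarrow\ \widehat S+\tau K\Gamma^{-1}K^\top .
\]
The last matrix is the second moment of the regression of $\psi$ on the features. As the features become dense, it tends to $\cI(\widehat S)$. The same functional drives message passing for a known model \citep{MKTZ,TDDZLK}.

For PCA with the single feature $\phi=h$, the step size can be read off. The leading eigenvector in Step 2 is close to a multiple of $(\sqrt S,\sqrt{\tau/\Gamma}\,K)$, where $K=\omega Q$ and $\Gamma\approx1+\omega Q^2$. Using $\lambda^2=1+S$, the new iterate is proportional to
\[
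x+\frac{\omega(1-Q^2)}{1+\omega Q^2}\cdot\frac1p\sum_k(y_ky_k^\top-I)x .
\]
Maximizing the norm has selected the oracle step \eqref{eq:oracle}.

For the lower bound, we track the Fisher information about $V$ held in the memory state. A sample contributes a score of the form $a_k\psi_k^\top$. If $\psi_k$ can be predicted from the data, this contribution can be added to a stored vector. To retain the unpredictable part, the state would have to serve about $p$ different plausible signals at once, which takes order $p^2$ bits. Only the predictable part survives, and its size is $\cI(S)$.

\section{Conclusion}

Once the noise in an iterate is normalized, its norm measures its accuracy in every regular Gaussian index model. Maximizing that norm selects both the update function and the step size. The resulting algorithm follows the best learning curve available with subquadratic memory, so the oracle in the classical optimal rules can be removed at no asymptotic cost. Unknown noise covariance and drifting signals are natural next cases.

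\appendix

\section{Properties of the information map}

We use one standard fact. Let $f$ be a random variable and $\vartheta$ a random vector, both in $L^4$. For a $\sigma$-field $\cF$, put $\cF_s=\cF\vee\sigma(\sqrt s\,\vartheta+g)$. The filtering equation \citep{FKK} and It\^o's isometry give
\begin{equation}\label{eq:filter}
\E\big[\E[f\mid\cF_s]^2\big]=\E\big[\E[f\mid\cF]^2\big]+\int_0^s\E\,|\Cov(f,\vartheta\mid\cF_u)|^2\,du .
\end{equation}
Summing over the coordinates $f$ of $\vartheta$ gives the localization bound \citep[see][]{EM}: for each $\eta>0$ there is $s\in[0,\eta]$ with
\begin{equation}\label{eq:local}
\E\|\Cov(\vartheta\mid\cF_s)\|_F^2\le\E|\vartheta|^2/\eta .
\end{equation}

For $C\in\R^{d\times r}$ with $\|C\|\le1$, put $h=C^\top w+(I-C^\top C)^{1/2}g$. This has the joint law of $U^\top y$ with $(w,z)$ when $C=V^\top U$. For $f=f(w,z)\in L^2$, define $j_f(C)=\E[\E[f\mid h,z]^2]$. Define symmetric matrices by
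\[
v^\top\cJ(C)v=j_{v^\top\psi}(C),\qquad \cJ_p(C)=K(\delta I+\E\,\phi\phi^\top)^{-1}K^\top .
\]
Let $\E_0$ denote expectation with standard Gaussian inputs and independent labels of law $P_z$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
j_f(C)=\E_0\frac{(T_C(f\ell))^2}{T_C\ell},\qquad
T_CF(h,z)=\E_gF\big(Ch+(I-CC^\top)^{1/2}g,\,z\big).
\end{equation}

\begin{lem}\label{lem:channel}
\begin{enumerate}
\item[(i)] The function $j_f$ is continuous on $\{\|C\|\le1\}$.
\item[(ii)] If $\|C\|<1$, then $j_f(C)$ depends only on $S=CC^\top(I-CC^\top)^{-1}$, and $\cJ(C)=\cI(S)$. As a function of $S$, $j_f$ is nondecreasing, and it is Lipschitz if $f\in L^4$.
\item[(iii)] We have $0\prec\cI(S)\preceq\cI_\infty$ for $S\succ0$, and $\cI(sI)\to\cI_\infty$ as $s\to\infty$.
\item[(iv)] For each fixed $r$, $\cJ_p\to\cJ$ uniformly on $\{\|C\|\le1\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Each $T_C$ is an $L^1$ contraction. The map $C\mapsto T_CF$ is $L^1$-continuous for bounded continuous $F$, hence for all $F\in L^1$. Since $(\alpha,\beta)\mapsto\alpha^2/\beta$ is Lipschitz on $\{|\alpha|\le\kappa\beta\}$, \eqref{eq:bayes} proves the claim for bounded $f$. The bound $|j_f^{1/2}-j_{f'}^{1/2}|\le\|f-f'\|_{L^2}$ extends it to $L^2$.

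(ii) A linear Gaussian observation of $w$ is determined, up to sufficiency, by its precision matrix. Here that matrix is $C(I-C^\top C)^{-1}C^\top=S$. Precisions of independent observations add, which gives monotonicity. By \eqref{eq:filter}, adding $sI$ raises $j_f$ by at most $s(\E f^4\,\E|w|^4)^{1/2}$. Now use $S'\preceq S+\|S'-S\|I$.

(iii) Suppose $S\succ0$ and $v^\top\cI(S)v=0$. For almost every $z$, a nondegenerate Gaussian convolution of the finite signed measure $(v^\top\psi)\ell\,d\gamma_d$ then vanishes. Fourier transformation gives $v^\top\psi=0$ almost surely, so $v=0$. The other claims follow from Jensen's inequality and martingale convergence.

(iv) We have
\begin{equation}\label{eq:ridge}
v^\top\cJ_p(C)v=\max_\alpha\big\{2\,\E[v^\top\psi\;\alpha^\top\phi]-\E(\alpha^\top\phi)^2-\delta|\alpha|^2\big\}.
\end{equation}
Trigonometric polynomials with rational frequencies are dense in $L^2$ of any probability measure on a Euclidean space. So \eqref{eq:ridge} increases to $v^\top\cJ(C)v$. Both are continuous in $C$, and Dini's theorem applies.
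\end{proof}

\section{Proof of Theorem~\ref{thm:dyn} and the corollaries}\label{app:dyn}

\begin{lem}\label{lem:block}
Condition on $V$ and on everything before a block. Let $\phi$ be the feature vector of Step 1 or the feature of a probe. Uniformly in $U$, in $n\ge\delta p$ and in unit vectors $e$, each of
\[
\frac{e^\top(G-\sqrt n\,VK)}{\sqrt p},\qquad
\frac{G^\top P^\perp G}{p}-\Gamma,\qquad
\Gamma-\delta I-\E\,\phi\phi^\top
\]
has $L^2$ norm $\Ot(p^{-1/2})$.
\end{lem}

\begin{proof}
The matrices $D_k=y_k\phi_k^\top-U\nabla\phi_k$ are i.i.d. Integrating by parts against the density $\ell(V^\top y,z)$ with respect to $\gamma_p\otimes P_z$ gives $\E D_k=VK$, which is \eqref{eq:stein}. Every fixed moment of $\phi_k$, $\nabla\phi_k$ and $e^\top D_k$ is $\Ot(1)$. This proves the first and third bounds.

For the second, expand $n^{-1}\sum_{k,l}D_k^\top P^\perp D_l$. We have $|P^\perp y_k|^2=p+O(\sqrt p)$ and $U^\top P^\perp y_k=\Ot(1)$ in every $L^q$. So each diagonal term is $p\,\phi_k\phi_k^\top+\Ot(\sqrt p)$ in $L^2$.

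A term with $k\ne l$ is centered given either sample, because $P^\perp\E D_k=0$. Conditioning on $D_l$ shows that its second moment is $\Ot(p)$. Terms with different unordered pairs $\{k,l\}$ are orthogonal, so together they contribute $\Ot(\sqrt p)$. Finally, $G_0^\top P^\perp G_0=pI+\Ot(\sqrt p)$, and the cross terms with the independent matrix $G_0$ are $\Ot(\sqrt p)$.
\end{proof}

\paragraph{The good event.}
In each block, sum the norms of the errors in Lemma~\ref{lem:block}, for the main update and all active probes. Let $e$ range over the columns of $V$ and an orthonormal basis of the range of $P^\perp U$. Call this sum $\varepsilon_j$ for block $j$. Let $\varepsilon_0$ be the sum of $\big||P^\perp x|^2/p-1\big|+|V^\top x|^2/p$ over the initial probes.

There are $\Ot(p^{1/5})$ blocks up to time $T_p$, so $\E\sum_j\varepsilon_j=\Ot(p^{-0.3})$. With high probability, therefore,
\begin{equation}\label{eq:good}
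\sum_j\varepsilon_j\le p^{-0.29}.
\end{equation}
We work on this event.

\paragraph{One block.}
Put $M=V^\top X/\sqrt p$, $B=X^\top P^\perp X/p$ and $W=MM^\top$. Define $\widetilde M$ and $\widetilde B$ from $\widetilde X$ in the same way. If $\|B\|\le2$, the bound $\|\Gamma^{-1}\|\le J$ gives
\[
\widetilde B=\begin{pmatrix}B&0\\0&I\end{pmatrix}+\Ot(\varepsilon_j),\qquad
\widetilde M=\big[\,M,\ \sqrt\tau\,K\Gamma^{-1/2}+\Ot(\varepsilon_j)\,\big].
\]
The new value of $B$ is $O^\top\widetilde BO$, so $\|B-I\|$ grows by at most $\Ot(\varepsilon_j)$. The same holds for a probe, because \eqref{eq:probe} multiplies $[x,G\Gamma^{-1/2}]$ by a unit vector. If initially $\|B-I\|=\Ot(p^{-0.29})$, induction yields
\begin{equation}\label{eq:invariant}
\|B-I\|\le p^{-0.28},\qquad\|\widetilde B-I\|\le p^{-0.28}
\end{equation}
in all blocks.

The matrix in Step 2 is $\widetilde B+\widetilde M^\top\widetilde M$, and $\widetilde M$ has rank at most $d$. So at most $d$ columns are kept. The discarded eigenvectors $O_\perp$ satisfy $\|\widetilde MO_\perp\|^2\le2p^{-1/4}$. Since $\tau\ge\delta$, the new value of $W$ is
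\begin{equation}\label{eq:recursion}
W^+=W+\tau\big(\cJ_p(C)+\Ot(p^{-1/4})\big),\qquad C=V^\top U .
\end{equation}
Moreover, $CC^\top=R=M(B+M^\top M)^{-1}M^\top$. Hence
\begin{equation}\label{eq:Shat}
\widehat S=MB^{-1}M^\top,\qquad (1-p^{-1/4})W\preceq\widehat S\preceq(1+p^{-1/4})W .
\end{equation}
By Lemma~\ref{lem:channel}, \eqref{eq:recursion} becomes $W^+=W+\tau(\cI(\widehat S)+o(1))$, uniformly over blocks.

\paragraph{Initialization.}
For a warm start, apply the calculation above to $G\Gamma^{-1/2}$ alone. With $M_Z=V^\top Z/\sqrt p$, it gives $M_ZM_Z^\top=\tau(\cI(S_0)+o_P(1))$. Since $\cI(S_0)\succ0$, with high probability $Z$ has exactly $d$ columns and $\|M_Z^{-1}\|=\Ot(1)$. Also,
\[
Z_0=C^\top M_Z+\Ot(p^{-0.29}),\qquad Z^\top Z/p-I=M_Z^\top M_Z+\Ot(p^{-0.29}).
\]
Thus $\widehat B=I-C^\top C+\Ot(p^{-0.29})$. The matrix $I-C^\top C=U^\top P^\perp U$ is bounded below, because $S_0$ is finite. So \eqref{eq:calib} gives $B=I+\Ot(p^{-0.29})$ and $W=S_0+o_P(1)$.

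For a cold start, $W=0$, and all probes satisfy \eqref{eq:invariant}. A probe that has not been selected has $\|W\|\le2\delta$. One block raises this by $O(\tau)$, since \eqref{eq:ridge} is at most $v^\top\cI_\infty v$ for any features. On a bounded time interval, selecting a probe therefore changes $W$ by $O(\delta)$, and this happens at most once.

\paragraph{Conclusion.}
Part (a) follows from \eqref{eq:invariant}, since $\lambda^2\sin^2\theta$ is a diagonal entry of $B$. On $[0,T]$, \eqref{eq:recursion} is an Euler scheme for \eqref{eq:ode}, with step $O(\delta)$ and vanishing error. Gronwall's inequality gives (b).

For (c), let $S_{t_1}\succ0$. Then $S_t\succeq(t-t_1)\cI(S_{t_1})$ for $t\ge t_1$, so all eigenvalues of $S_t$ diverge and $S_t/t\to\cI_\infty$. Fix $\epsilon\in(0,1/2)$. Choose $s$ with $\cI(sI)\succeq(1-\epsilon)\cI_\infty$, and then $T$ with $S_T\succeq3sI$. By (b), $W\succeq2sI$ at time $T$ with high probability. By induction, every later block adds to $W$ a matrix between $(1-2\epsilon)\tau\cI_\infty$ and $(1+\epsilon)\tau\cI_\infty$. The increments of $S_t$ obey the same bounds, and $\tau=o(1+t)$. Since $\epsilon$ is arbitrary, (c) follows. \qed

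\medskip
Corollary~\ref{cor:free} combines (b) with Theorem~\ref{thm:lower}. Corollary~\ref{cor:CR} follows from (c), the limit $S_t/t\to\cI_\infty$ and the identity $I-R=(I+\widehat S)^{-1}$.

On bounded time intervals, rounding the stored numbers to $O(\log p)$ bits adds only negligible terms to the $\varepsilon_j$. Our algorithm then uses $O(p\log^2p)$ bits, so it belongs to the class of Theorem~\ref{thm:lower}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By fixing the best seed for each $p$, we may assume that the competitor is deterministic. Let $\cM_t$ be generated by $X_0$ and its state at time $t$.

Bounding the Fisher information of a message follows \citet{BHO}. Spreading the cost of a message over many posterior replicas is a device used by \citet{OAI} for noiseless regression. Step 2 below uses the two-replica argument for Gaussian projections \citep{DF}.

\subsection{Scores}

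For a collection of observations, let $\Sigma$ be the gradient in $\Xi$ of the logarithm of their joint density with $\Xi$. The prior and $X_0$ contribute $-\Xi+N_0S_0^{1/2}$.

To find the contribution of a sample, differentiate the polar decomposition $\Xi=VH$. This gives $dV=P^\perp d\Xi\,H^{-1}+V\Omega$, where $\Omega$ is antisymmetric and $\Omega H+H\Omega=V^\top d\Xi-d\Xi^\top V$. Sample $k$ therefore contributes $P^\perp a_k\psi_k^\top H^{-1}$, plus a term of norm at most $|w_k||\psi_k|\|H^{-1}\|$. That term is centered given $\Xi$, because $\E\,w\psi^\top=\E\,ww^\top-I$ is symmetric. Also $\sqrt p\,H^{-1}\to I$ in every $L^q$. Hence $O(p)$ samples contribute
\begin{equation}\label{eq:score}
A^\top\Psi/\sqrt p+o(\sqrt p)\quad\text{in }L^2,
\end{equation}
where $A$ and $\Psi$ have rows $a_k^\top$ and $\psi_k^\top$.

For a $\sigma$-field $\cF$ determined by the observations, put $\Sigma(\cF)=\E[\Sigma\mid\cF,\Xi]$. Further observations have conditionally centered contributions and do not affect this definition. Integration by parts in $\Xi$ gives
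\begin{equation}\label{eq:ibp}
\E[\Sigma(\cF)\mid\cF]=0,\qquad \E[\Xi^\top\Sigma(\cF)\mid\cF]=-pI .
\end{equation}
This is justified because $\Sigma\in L^2$ and, for large $p$, almost every coordinate line avoids the rank-deficient matrices.

Call a sequence $\cF=\cF^{(p)}$ \emph{$S$-bounded} if, for every $v\in\R^d$,
\[
\E\big(|\Sigma(\cF)v|^2/p-v^\top(I+S)v\big)_+\to0 .
\]
By Jensen's inequality, smaller $\sigma$-fields inherit this property. The field $\cM_0$ is $S_0$-bounded. By \eqref{eq:score} and the independence of $A$, adjoining $\Delta p+O(1)$ fresh samples turns an $S$-bounded field into an $(S+\Delta\cI_\infty)$-bounded one.

\begin{lem}\label{lem:vt}
Let $\cF$ be $S$-bounded. Adjoining a suitable observation $\sqrt s\,\Xi+g$ gives a field $\cG$ for which $\bar V=\E[V\mid\cG]$ has the following properties.
\begin{enumerate}
\item[(i)] $\bar V^\top\bar V\preceq S(I+S)^{-1}+o_P(1)$.
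\item[(ii)] $(V-\bar V)^\top e\to0$ in $L^2$, whenever $|e|\le1$ and $e$ is conditionally independent of $\Xi$ given $\cG$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply \eqref{eq:local} with $\vartheta=\Xi$ and $\eta=p^{-1/2}$. Then $\E\|\Cov(\Xi\mid\cG)\|=o(p)$. Since $\E\|V-\Xi/\sqrt p\|_F^2\to0$, this gives (ii).

The new observation adds $\sqrt s\,g$ to the score, so $\cG$ is still $S$-bounded. Consider the conditional expectation, given $\cG$, of the Gram matrix of $[\,\Xi-\E[\Xi\mid\cG],\ \Sigma(\cG)\,]/\sqrt p$. Its first diagonal block is $I-\bar V^\top\bar V+o_P(1)$. Its off-diagonal blocks are $-I$, by \eqref{eq:ibp}. Its second diagonal block is at most $I+S+o_P(1)$, by $S$-boundedness on a finite net of vectors $v$. The Schur complement is nonnegative, which gives (i).
\end{proof}

\subsection{One step of the comparison}

\begin{lem}\label{lem:step}
If $\cM_t$ is $S$-bounded and $\Delta>0$, then $\cM_{t+\Delta}$ is $(S+\Delta\,\cI(S'))$-bounded, where $S'=S+\Delta\cI_\infty$.
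\end{lem}

\begin{proof}
\textbf{Step 1: setup.}
Fix $v\in\R^d$ and $\epsilon\in(0,1)$. Choose a trigonometric polynomial $c(w,z)$ with $\|c-v^\top\psi\|_{L^2}\le\epsilon$. Let $\beta$ be the value of $j_c$ at SNR $S'$, so that $\beta=v^\top\cI(S')v+O(\epsilon)$.

Number the samples between times $t$ and $t+\Delta$ as $1,\dots,n$, where $n=\Delta p+O(1)$. Let $Y$ have rows $y_k^\top$, and let $\bc$ have entries $c_k=c(w_k,z_k)$. Let $\cH$ be generated by $\cM_t$, these $n$ samples, and an observation $\sqrt s\,\bc+g$. Given $\eta\in(0,1)$, use \eqref{eq:local} to choose $s\le\eta$ with
\begin{equation}\label{eq:covc}
\E\|\Cov(\bc\mid\cH)\|_F^2\le\kappa p/\eta .
\end{equation}
The extra observation enlarges each label and replaces $\psi$ by $\psi+\sqrt s\,g\nabla_wc$ in \eqref{eq:score}. So $\cH$ is $(S'+\kappa\eta I)$-bounded. Put $\bar\bc=\E[\bc\mid\cH]$.

\medskip\noindent\textbf{Step 2: the predictable part.}
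We show that, for small enough $\eta$,
\begin{equation}\label{eq:pred}
\limsup_p\E\big(|\bar\bc|^2/n-\beta\big)_+\le\epsilon .
\end{equation}
Let $L$ be even, and let $\bc'$ be a conditionally independent copy of $\bc$ given $\cH$. By Jensen's inequality and exchangeability of the samples,
\[
\E\big(|\bar\bc|^2/n\big)^L\le\E\big(\bc^\top\bc'/n\big)^L=\E\big[\E[c_1\cdots c_L\mid\cH]^2\big]+O(1/n).
\]
By \eqref{eq:filter}, deleting the extra observations of $c_1,\dots,c_L$ lowers the right side by at most $\kappa_L\eta$. Set samples $1,\dots,L$ aside, and enlarge the remaining field to $\cG$ by Lemma~\ref{lem:vt}. Extra conditioning only increases the second moment, so it suffices to bound $\E[\E[c_1\cdots c_L\mid\cG,(y_k,z_k)_{k\le L}]^2]$.

Write $\langle\cdot\rangle$ for the average over conditionally independent copies $V,V'$ given $\cG$, and put $\bar R=\bar V^\top\bar V$. For a function $F$ of $L$ pairs $(w,z)$, define
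\[
\mathsf TF=\big\langle F\big((V^\top y_k,z_k)_{k\le L}\big)\big\rangle,\qquad
\mathsf T^0F=\E_gF\big((\bar V^\top y_k+(I-\bar R)^{1/2}g_k,\,z_k)_{k\le L}\big).
\]
Both are $L^1$ contractions under $\E_0$. Suppose $F$ is bounded and continuous. Let $\Phi(C)$ be the expected product of two evaluations of $F$ with the same labels and with standard Gaussian inputs of cross-covariance $C$. Then $\Phi$ is uniformly continuous on $\{\|C\|\le1\}$, and
\[
\E_0(\mathsf TF-\mathsf T^0F)^2=\langle\Phi(V^\top V')\rangle-2\langle\Phi(V^\top\bar V)\rangle+\Phi(\bar R).
\]
By Lemma~\ref{lem:vt}(ii), both $V^\top V'-\bar R$ and $V^\top\bar V-\bar R$ tend to zero in probability. Hence $\E\,\E_0|\mathsf TF-\mathsf T^0F|\to0$. By density, this holds for every $F\in L^1$.

Bayes' rule expresses the second moment to be bounded as
\[
\E\,\E_0\frac{\big(\mathsf T(c\ell)^{\otimes L}\big)^2}{\mathsf T\ell^{\otimes L}} .
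\]
Since $c$ is bounded, we may replace $\mathsf T$ by $\mathsf T^0$ at a cost $o(1)$, as in Lemma~\ref{lem:channel}(i). The result factorizes and, by \eqref{eq:bayes}, equals $\E\,j_c(\bar R^{1/2})^L$. Lemmas~\ref{lem:vt}(i) and~\ref{lem:channel}(ii) now give
\[
\limsup_p\E\big(|\bar\bc|^2/n\big)^L\le\beta^L+\kappa_L\eta .
\]
The variable $|\bar\bc|^2/n$ is bounded. Markov's inequality, with $L$ large and then $\eta$ small, proves \eqref{eq:pred}. We fix this $\eta$.

\medskip\noindent\textbf{Step 3: the unpredictable part is forgotten.}
Split the samples into $N\ge2$ consecutive groups of sizes $n/N+O(1)$. A subscript $j$ on $A$, $Y$ or $\bc$ restricts it to group $j$. Let $\cT$ be generated by $\Xi$, $\cM_t$ and the $N$ states at the ends of the groups. These states are $\cH$-measurable. Put
\[
e_j'=\E\big[A_j^\top(\bc_j-\bar\bc_j)\mid\cT\big]/\sqrt p .
\]
We claim that
\begin{equation}\label{eq:forget}
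\limsup_p\frac1p\sum_j\E|e_j'|^2\le\kappa N^{-1/8}(\log N)^{1/4}.
\end{equation}
In this step $\kappa$ does not depend on $N$, and $p$ is large in terms of $N$ and $\eta$.

Let $u_j$ be a $\cT$-measurable unit vector in the direction of $e_j'$. Since $y_k-a_k=V(w_k-V^\top a_k)$, we have $\E\|Y_j-A_j\|_F^2\le\kappa p/N$ and $\E\|Y_j\|^2\le\kappa p$. Therefore
\begin{equation}\label{eq:Theta}
\sqrt p\sum_j\E|e_j'|\le\Theta+\kappa p,\qquad \Theta=\sum_j\E\,(\bc_j-\bar\bc_j)^\top Y_ju_j .
\end{equation}

Let $m=1+\lceil Nb/p\rceil$. The memory bound gives $m=o(p)$. Given $\cH$, draw independent posterior copies $\Xi^1,\dots,\Xi^{2m}$. Let $\bc^i$ and $u_j^i$ be the values of $\bc$ and $u_j$ computed from $\Xi^i$, with the same data and states. Let $\mathsf C_j$ have columns $\bc_j^i-\bc_j^{m+i}$, and let $\mathsf U_j$ have columns $u_j^i$, for $i\le m$. With the Frobenius inner product,
\[
\Theta=\frac1m\sum_j\E\,\langle Y_j,\mathsf C_j\mathsf U_j^\top\rangle_F .
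\]
The columns of $\mathsf C_j$ are conditionally independent and centered, with bounded entries. By \eqref{eq:covc} and $m=o(p)$,
\[
\E\|\mathsf C_j^\top\mathsf C_j\|_F^2\le\kappa m(p/N)^2+\kappa m^2p/\eta\le2\kappa m(p/N)^2 .
\]

Let $\mathcal B$ be the convex set of matrices with squared operator norm at most $p/\sqrt N$. Truncating singular values shows that the squared Frobenius distance from $\mathsf C_j$ to $\mathcal B$ is at most $\|\mathsf C_j^\top\mathsf C_j\|_F^2\sqrt N/p$. Round the entries of $\mathsf C_j$ to multiples of $N^{-1/4}$, and let $\mathsf C_j^\flat$ be the projection of the result onto $\mathcal B$. Projection is $1$-Lipschitz, so
\[
\E\|\mathsf C_j-\mathsf C_j^\flat\|_F^2\le\kappa mpN^{-3/2}.
\]
Since $\E\|Y_j\mathsf U_j\|_F^2\le\kappa mp$, replacing every $\mathsf C_j$ by $\mathsf C_j^\flat$ changes $\Theta$ by at most $\kappa pN^{1/4}$.

Stack the matrices $\mathsf C_j^\flat\mathsf U_j^\top$ into $D\in\R^{n\times p}$. Then $\|D\|_F^2\le mp\sqrt N$. The matrix $D$ is measurable with respect to the field $\mathcal D$ generated by $\cM_t$, $\Xi^1,\dots,\Xi^m$, the $N$ states and the rounded entries. The chain rule for relative entropy gives
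\[
\E\,\mathrm{KL}(P_{Y\mid\mathcal D}\,\|\,\gamma_{np})
\le\E\,\mathrm{KL}(P_{Y\mid\cM_t}\,\|\,\gamma_{np})+m\,\mathrm I(\Xi;\cH\mid\cM_t)+Nb+\kappa mn\log N .
\]
Here $\mathrm I$ is mutual information, and the second term uses the conditional independence of the copies given $\cH$. The last two terms bound the entropies of the states and of the rounded entries.

The Gaussian logarithmic Sobolev inequality gives $\E\log\ell\le\frac12\E|\psi|^2$. By convexity, the first term is at most $n\,\E\log\ell$. Likewise, $\mathrm I(\Xi;\cH\mid\cM_t)\le n(\E\log\ell+\sup c^2)$. The total is thus at most $\kappa mp\log N$. The squared norm of the mean of a law is at most twice its relative entropy from the standard Gaussian. Hence
\[
\frac1m\E\langle Y,D\rangle_F=\frac1m\E\big\langle\E[Y\mid\mathcal D],D\big\rangle_F\le\kappa pN^{1/4}\sqrt{\log N}.
\]
By \eqref{eq:Theta}, $\sum_j\E|e_j'|\le\kappa\sqrt p\,N^{1/4}\sqrt{\log N}$. Also $\sum_j\E|e_j'|^3\le\kappa N(p/N)^{3/2}$, because $\E\|A_j\|^3\le\kappa p^{3/2}$ and $c$ is bounded. The Cauchy--Schwarz inequality between these two bounds proves \eqref{eq:forget}.

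\medskip\noindent\textbf{Step 4: summation.}
Let $\cM'$ be generated by $\cM_t$ and the $N$ states, so that $\cM_{t+\Delta}\subset\cM'$. Put $e_0=\Sigma(\cM_t)v$ and $e_j=\E[A_j^\top\bc_j\mid\cT]/\sqrt p$ for $j\ge1$.

Given $\Xi$, $X_0$ and any state, later states are independent of the samples already read. So \eqref{eq:score} gives
\[
\Sigma(\cM')v=e_0+e_1+\dots+e_N+\rho,\qquad \E|\rho|^2\le(\Delta\epsilon^2+o(1))\,p .
\]
For the same reason, $e_i$ does not depend on the states after group $i$. For $i<j$, the matrix $A_j$ is therefore independent of $(e_i,\bc_j)$, and
\[
\E(e_i^\top e_j)^2\le\E(\bc_j^\top A_je_i)^2/p=O(p).
\]
All cross terms are thus $o(p)$ in $L^1$. Next, Jensen's inequality gives
\[
\sum_{j\ge1}|e_j-e_j'|^2\le\E\Big[\,|\bar\bc|^2\max_j\|A_j\|^2/p\ \Big|\ \cT\Big],
\]
and $\max_j\|A_j\|^2/p\to(1+\sqrt{\Delta/N})^2$ in $L^1$. Combine these facts with \eqref{eq:pred}, \eqref{eq:forget} and the $S$-boundedness of $\cM_t$. Letting $p\to\infty$ and then $N\to\infty$, we obtain
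\[
\limsup_p\E\big(|\Sigma(\cM_{t+\Delta})v|^2/p-v^\top(I+S)v-\Delta\beta\big)_+=O(\epsilon).
\]
The implied constant does not depend on $c$, since $\E|\Sigma(\cM')v|^2/p$ is bounded independently of $c$ and $N$. Letting $\epsilon\to0$ proves the lemma.
\end{proof}

\subsection{Conclusion of the proof}

Divide $[0,t]$ into equal intervals of length $\Delta$, and apply Lemma~\ref{lem:step} to each. Since $\cI$ is Lipschitz, $\cM_t$ is $S$-bounded for a matrix $S=S_t+O(\Delta)$. Let $\Pi$ project onto the output subspace. Applying Lemma~\ref{lem:vt}(ii) to an orthonormal basis of that subspace, and then Lemma~\ref{lem:vt}(i), gives
\[
V^\top\Pi V=\bar V^\top\Pi\bar V+o_P(1)\preceq S(I+S)^{-1}+o_P(1).
\]
Taking $\Delta$ small proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:search}}\label{app:search}

Integration by parts gives $\E[\psi\mid z]=\E[w\mid z]=0$ and $\E[w\psi\mid z]=\E[w^2-1\mid z]$. While $X$ is empty we thus have $K=0$ in the main update. On the event \eqref{eq:good}, $X$ stays empty until a probe is selected.

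\paragraph{A probe is selected in time.}
For a listed polynomial $\varphi$, put $\beta=\E[\varphi(z)w\psi]$ and
\[
\mu_\varphi=2\beta-\E\varphi^2=\mu-\E\big(\varphi-\E[w\psi\mid z]\big)^2 .
\]
Fix $\varphi$ with $\mu_\varphi>\mu/(1+\epsilon/4)$, and fix $L\ge2$. The number of probes that use $\varphi$ tends to infinity. So with high probability one of them starts with $|V^\top x|\ge L$. We follow the first such probe.

Let $\alpha_j=V^\top x$ and $\lambda_j=|x|/\sqrt p$ at the start of block $j$, which occurs at time $t_j$. The feature $h\varphi(z)$ has $K=\beta\alpha_j/(\lambda_j\sqrt p)$. By \eqref{eq:stein} and \eqref{eq:probe},
\[
\alpha_{j+1}=\frac{(1+\tau_j\beta/\lambda_j)\,\alpha_j+\sqrt{\tau_j}\,\zeta_j}{\sqrt{1+\tau_j\Gamma_j}},
\]
where $\zeta_j$ is conditionally centered, with conditional variance at most $\kappa$. Put
\[
\pi_j=\prod_{i<j}\frac{1+\tau_i\beta/\lambda_i}{\sqrt{1+\tau_i\Gamma_i}} .
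\]

Stop at the first block end at which some probe is selected, the partial sum in \eqref{eq:good} exceeds $p^{-0.29}$, or the time exceeds $2\mu_\varphi^{-1}\log p$. Before stopping, we have uniformly $\tau_i=o(1)$, $\lambda_i=1+o(1)$, $\alpha_i^2/p=o(1)$ and $\Gamma_i=\E\varphi^2+o(1)$. Hence
\[
\pi_j^2=\exp\big((\mu_\varphi+o(1))\,t_j\big).
\]
The stopped sequence $\alpha_j/\pi_j$ is a martingale with increments $\sqrt{\tau_j}\,\zeta_j/\big(\pi_j(1+\tau_j\beta/\lambda_j)\big)$. Their variances sum to at most $\kappa\sum_j\tau_je^{-\mu_\varphi t_j/2}$, which is bounded independently of $p$ and $L$. By Doob's inequality, $|\alpha_j|\ge\pi_j$ until stopping, except with probability $O(L^{-2})$.

An unselected probe has $\alpha_j^2\le2p$. Since $L$ is arbitrary, some probe is selected by time $(1+\epsilon/2)\mu^{-1}\log p$, with high probability. Whichever probe it is, \eqref{eq:invariant} shows that it has $W\ge\delta/2$.

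\paragraph{The selected probe is amplified.}
We claim that $\cJ_p(C)\ge\kappa^{-1}C^2$ for all $|C|\le1$ and large $p$. Since $\mu>0$, there is a rational frequency $\vartheta$ with $\E[w\psi\,e^{\mathrm i\vartheta^\top z}]\ne0$. So one of the features $f=\sin(h+\vartheta^\top z)$ and $f=\cos(h+\vartheta^\top z)$ has $\E[w\psi\,\partial_hf(g,z)]\ne0$. Because $\E[\psi\mid z]=0$, Taylor expansion gives
\[
\E\big[\psi\,f\big(Cw+\sqrt{1-C^2}\,g,\,z\big)\big]=C\,\E[w\psi\,\partial_hf(g,z)]+O(C^2).
\]
Using this single feature in \eqref{eq:ridge} proves the claim near $C=0$. Away from zero, it follows from Lemma~\ref{lem:channel}(iii) and (iv).

By \eqref{eq:recursion} and \eqref{eq:Shat}, we now have $W^+\ge W+\kappa^{-1}\tau\min(W,1)$ whenever $W\ge\delta/2$. So $W$ passes any fixed level within a further time $O(\log\log p)$. Choose that level so that $\cI(\widehat S)\ge(1-\epsilon/4)\cI_\infty$ above it. Every later block then adds at least $(1-\epsilon/2)\tau\cI_\infty$ to $W$. Since $\tau=o(1+t)$, \eqref{eq:Shat} gives the stated bound. \qed

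\end{document}
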